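\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,bm}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Ea{\mathbb E_{\mathrm{alg}}}
\newcommand\cC{\mathcal C}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\bx{\bm x}
\newcommand\by{\bm y}
\newcommand\bz{\bm z}
\newcommand\bv{\bm v}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\corr}{corr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimization of spherical spin glasses\\ with adversarially corrupted disorder}
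\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a spherical spin glass Hamiltonian by an algorithm that sees only a corrupted copy of the disorder, chosen by an adversary who knows the true one. For the pure $p$-spin model with $p\geq3$ and independent sub-Gaussian disorder, we give a randomized polynomial-time algorithm whose expected true energy per site is within any fixed $\varepsilon$ of $-\rho E_\infty$. Here $-E_\infty$ is the energy that Hessian descent reaches on clean data, and $\rho$ is the correlation between the true and the corrupted symmetric coefficient tensors. With high probability, this holds for all corrupted tensors at once. For Gaussian disorder, the guarantee cannot be improved without beating Hessian descent on clean data. For finite mixtures with uniform log-Sobolev disorder, we show that a modified Hessian descent loses at most $\varepsilon$ when a small constant fraction of the couplings is overwritten.

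The proof for pure models has two parts. We first construct a descent that is at least as effective on every tensor in an explicit convex set as on a Gaussian tensor of the same Euclidean norm. We then play this descent against the convex set in a zero-sum game.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Hamiltonian of a spherical spin glass is a random polynomial on a sphere of large dimension $N$. For Gaussian coefficients, Subag \cite{Sub21} showed that one can reach an explicit energy $-NE_{\nabla^2}$ by walking from the origin to the sphere along the bottom of the Hessian spectrum. This is the ground state energy in full-RSB models, and in general no Lipschitz algorithm does better \cite{HS25,HS23a}. Ho \cite{Ho25} extended the analysis of Hessian descent to independent coefficients satisfying a uniform logarithmic Sobolev inequality. Both analyses rest on control of the Hessian and of the third derivative at every point of the ball.

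Such control is fragile. A rank-one perturbation of the degree-$p$ coefficient tensor, of relative Euclidean size $N^{-(p-1)/2}$, already changes the Hamiltonian at order $N$ and can create a spurious global minimum. It is therefore natural to ask what survives when the coefficients handed to the algorithm are neither independent nor correct. We let an adversary inspect the disorder and replace it by any other tensor, and we judge the output by its energy for the original Hamiltonian.

For pure models of degree at least three, our main result, Theorem~\ref{thm:pure}, gives an exact answer. The adversary's choice matters only through its correlation $\rho$ with the truth, and the energy of Hessian descent is multiplied by $\rho$. This is the same loss that independent Gaussian noise would cause. The statement is false in degree two. Our second result, Theorem~\ref{thm:mixed}, treats all finite mixtures when the corruption is small.

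\subsection{Definitions and results}\label{sec:results}

Write $\bm S^{N-1}$ and $\bm B^N$ for the sphere and the ball of radius $\sqrt N$ in $\R^N$. Let $\cS_p$ be the space of symmetric tensors in $(\R^N)^{\otimes p}$, and let $\Sym$ be the orthogonal projection onto it. Tensors carry the Euclidean inner product and norm. For non-zero $T,Y\in\cS_p$, put $\corr(T,Y)=\ip TY/(\norm T\norm Y)$.

Fix a polynomial $\xi(z)=\sum_{p=2}^P\gamma_p^2z^p$. Let the couplings $J^{(p)}_{i_1,\ldots,i_p}$, for $p\in\llbracket2,P\rrbracket$ and $i_1,\ldots,i_p\in\llbracket1,N\rrbracket$, be independent with mean $0$ and variance $1$. The coefficient tensors and the Hamiltonian are
\[
T^{(p)}=N^{-(p-1)/2}\Sym J^{(p)},\qquad H_N(\bx)=\sum_{p=2}^P\gamma_p\ip{T^{(p)}}{\bx^{\otimes p}}.
\]
With this scaling, $\norm{T^{(p)}}^2$ is close to $N/p!$. We use two conditions, in which $K$ does not depend on $N$ or on the coupling $X$.
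\begin{enumerate}
\item[(SG)] Every coupling $X$ satisfies $\E e^{sX}\leq e^{Ks^2/2}$ for all $s\in\R$.
\item[(LS)] Every coupling $X$ satisfies $\E[f(X)^2\log f(X)^2]\leq2K\,\E f'(X)^2$ for all smooth $f$ with $\E f(X)^2=1$.
\end{enumerate}
By the Herbst argument, (LS) implies (SG). The energy of Hessian descent is governed by
\[
E_{\nabla^2}(\xi)=\int_0^1\xi''(t)^{1/2}\,dt,\qquad\text{which equals}\quad E_\infty=2\sqrt{\frac{p-1}p}\quad\text{for }\xi(z)=z^p.
\]

Our algorithms are randomized, and $\Ea$ denotes the expectation over their internal randomness only. They may depend on $\xi$, $K$ and the accuracy $\varepsilon$. Running times are polynomial in $N$ for fixed values of these parameters. We work with real arithmetic and treat Gaussian sampling and the diagonalization of symmetric matrices as polynomial-time operations.

\begin{theorem}[Pure models, arbitrary corruption]\label{thm:pure}
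Let $p\geq3$ and $H_N(\bx)=\ip{T^{(p)}}{\bx^{\otimes p}}$, and assume (SG). For every $\varepsilon>0$ there is a randomized polynomial-time algorithm $Y\mapsto\bx(Y)\in\bm S^{N-1}$ such that, with probability tending to one over the disorder,
\[
\sup_{Y\in\cS_p\setminus\{0\}}\Big|\frac1N\,\Ea H_N(\bx(Y))+E_\infty\corr(T^{(p)},Y)\Big|\leq\varepsilon.
\]
\end{theorem}

The algorithm receives only $Y$. It is not told the correlation, and the supremum allows $Y$ to depend on the disorder in any way. The randomness of the disorder is used only to verify finitely many norm bounds. The deterministic statement is Theorem~\ref{thm:det}.

\begin{theorem}[Mixed models, small corruption]\label{thm:mixed}
Let $\xi$ be a polynomial as above, and assume (LS). For every $\varepsilon>0$ there are $\eta>0$ and a randomized polynomial-time algorithm with output in $\bm S^{N-1}$ such that the following holds with probability tending to one over the disorder. For every input $Y=(Y^{(p)})_{p=2}^P$ with $Y^{(p)}\in\cS_p$ and $\norm{Y^{(p)}-T^{(p)}}\leq\eta\sqrt N$ for all $p$,
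\[
\frac1N\,\Ea H_N(\bx(Y))\leq-E_{\nabla^2}(\xi)+\varepsilon.
\]
\end{theorem}

Both guarantees concern the expected energy. Since $|H_N|/N$ is bounded on the sphere with high probability, a bounded number of independent runs contains a point with nearly this energy or lower, with probability close to one. We do not claim that the energy of a single run in Theorem~\ref{thm:pure} concentrates.

\subsection{Implications for robust optimization}\label{sec:implications}

The two theorems apply in particular to an adversary who overwrites couplings.

\begin{corollary}\label{cor:entries}
Fix $\varepsilon>0$. Each of the following holds with probability tending to one over the disorder, simultaneously for all choices of the adversary.
\begin{enumerate}
\item Let $p\geq3$, $\alpha<1/2$, and
\[
H_N(\bx)=\sqrt{p!}\,N^{-(p-1)/2}\sum_{i_1<\cdots<i_p}s_{i_1,\ldots,i_p}x_{i_1}\cdots x_{i_p}
\]
with independent uniform signs. After at most a fraction $\alpha$ of the signs is flipped, a polynomial-time algorithm reaches $\Ea H_N(\bx)/N\leq-(1-2\alpha)E_\infty+\varepsilon$.
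\item In the setting of Theorem~\ref{thm:mixed}, there is $\alpha=\alpha(\xi,K,\varepsilon)>0$ such that its conclusion can be achieved after at most $\alpha N^p$ entries of each $J^{(p)}$ are replaced by arbitrary real numbers.
\end{enumerate}
\end{corollary}

The bound $\alpha<1/2$ is the natural limit: with any larger budget, the adversary can present an independent sample. When $\xi''^{-1/2}$ is concave on $(0,1]$, the minimum of $H_N/N$ on the sphere converges in probability to $-E_{\nabla^2}(\xi)$ by \cite{CS17} and \cite[Theorem~1.4]{SS24}. For these full-RSB models, the second statement and Markov's inequality show that a single run finds a near-ground state with probability close to one.

The factor $\corr(T^{(p)},Y)$ in Theorem~\ref{thm:pure} is optimal in the following sense.

\begin{proposition}\label{prop:optimal}
Consider the pure model with Gaussian disorder, and fix $\rho\in(0,1)$ and $\varepsilon>0$. Suppose that an algorithm with output in $\bm S^{N-1}$ satisfies, with probability tending to one, $\Ea H_N(\bx(Y))\leq-(\rho E_\infty+\varepsilon)N$ for all $Y$ with $\corr(T^{(p)},Y)\geq\rho$. Then on clean data it satisfies $\limsup_N\E H_N(\bx(T^{(p)}))/N<-E_\infty$.
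\end{proposition}

Beating $E_\infty$ on clean data is impossible for Lipschitz algorithms \cite{HS25,HS23a}, and it is believed to be impossible in polynomial time. The corollary and the proposition are proved in Section~\ref{sec:consequences}.

\begin{remark}
Theorem~\ref{thm:pure} fails for $p=2$, even with unlimited time. Let $T=T^{(2)}$ be Gaussian, and obtain $Y$ by replacing its lowest $\lfloor\delta N\rfloor$ eigenvalues by their mean. Orthogonal invariance gives $\E[T\mid Y]=Y$, so no algorithm has expected energy below $N\,\E\lambda_{\min}(Y)$. By the semicircle law, this is a loss of order $\delta^{2/3}$ per site, whereas $1-\corr(T,Y)$ is of order $\delta^{7/3}$.
\end{remark}

The closest earlier work that we know is that of Ivkov and Schramm \cite{IS24,IS25,IS26}. They make approximate message passing robust for matrix inputs, when the corruption is confined to a small principal minor. They recover an approximation of the uncorrupted iterate, which is a different goal from ours. We ask only for low energy. In return we handle every degree and corruptions of arbitrary shape, and for pure models with $p\geq3$ we handle every level of corruption with an exact constant.

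\subsection{Proof strategy}\label{sec:strategy}

The proof of Theorem~\ref{thm:pure} has three steps.
\begin{enumerate}
\item We define a convex set $\cC\subset\cS_p$ by bounds on efficiently computable norms. It contains $T^{(p)}$ with high probability. The input $Y$ need not lie in it.
\item For each $S\in\cC$ we build a random point from tree polynomials in independent Gaussian vectors. Tested against the true tensor, its $p$-th moment is proportional to an explicit tensor $U(S)$. The tensor $S$ may be far from isotropic, so we precondition by its Gram matrix. An entropy inequality then shows that anisotropy costs nothing: up to a small error, $\ip S{U(S)}\geq\sqrt N\norm S$.
\item By the Cauchy--Schwarz inequality, $U(S)$ has at least as large an inner product with $S$ as $\sqrt NY/\norm Y$ does, up to the same error. Online gradient descent over $\cC$ turns this into an average of boundedly many tensors $U(S)$ that no element of $\cC$ can tell apart from $\sqrt NY/\norm Y$.
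\end{enumerate}
Theorem~\ref{thm:mixed} uses a separate device. We expand the Hessian in the past steps of the descent and delete all terms in which a step occurs twice. The effect of the corruption is then an iterated martingale transform, which is controlled by its Euclidean norm alone.

Several ingredients come from earlier work. The weights of our trees are those of incremental message passing \cite{AMS21}, and tree expansions of such iterations appear in \cite{BLM15,JP24}. Bounding a network by orienting it follows Mingo and Speicher \cite{MS12}, and the use of flattenings to suppress crossings is in the spirit of \cite{BBvH23}. The cube norm below is modelled on Gowers' box norm \cite{Gow07}. Step~3 combines the regret bound of \cite{Zin03} with the minimax argument behind the dense model theorem \cite{RTTV08}. Hessian descent with steps drawn at random from a subspace of linear dimension is used in \cite[Proposition~2.10]{HS23b}.

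\paragraph{Outline.} Section~\ref{sec:regularity} defines $\cC$ and proves the norm bounds. Section~\ref{sec:trees} constructs the tree descent, assuming an estimate on diagrams that is proved in Section~\ref{sec:diagrams}. Theorems~\ref{thm:pure} and~\ref{thm:mixed} are proved in Sections~\ref{sec:pure} and~\ref{sec:mixed}, and their consequences in Section~\ref{sec:consequences}.

\subsection{Notation}

We write $\llbracket a,b\rrbracket$ for the integers from $a$ to $b$. The indices of a tensor are called its \emph{legs}. A \emph{flattening} is the matrix obtained by splitting the legs into two non-empty groups. For a matrix $B$, the Euclidean, operator and Schatten $4$-norms are $\norm B$, $\norm B_{op}$ and $\norm B_4$. We write $T(\Theta,\cdot,\cdot)$ for the contraction of all but the last two legs of $T$ with a tensor $\Theta$, and we use similar notation for other contractions. Constants $C$ never depend on $N$ or on the tensors involved.

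\section{Regularity of the disorder}\label{sec:regularity}

For a partition $\cP=\{P_1,\ldots,P_r\}$ of $\llbracket1,p\rrbracket$, let $m(\cP)$ be the size of its largest block, and set
\[
\norm T_\cP=\sup\big\{\ip T{u_1\otimes\cdots\otimes u_r}:u_i\in(\R^N)^{\otimes P_i},\ \norm{u_i}\leq1\big\}.
\]
One block gives the Euclidean norm, and two blocks give the operator norm of a flattening.

For $p=3$ we need one more norm. Given eight tensors $(T_\omega)_{\omega\in\{0,1\}^3}$, contract the $d$-th legs of any two that are adjacent in direction $d$, and call the resulting number $[T_\omega]$. Let $\norm T_\square^8$ be its value when all $T_\omega$ equal $T$. If $T$ is symmetric with slices $A_i=T(e_i,\cdot,\cdot)$, then
\begin{equation}\label{eq:cube}
\norm T_\square^8=\norm W^2,\qquad W_{ijkl}=\Tr(A_iA_jA_kA_l).
\end{equation}

Fix $\Lambda\geq1$. We call $T\in\cS_p$ \emph{$\Lambda$-regular} if
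\begin{align}
\norm T_\cP&\leq\Lambda N^{(m(\cP)+1-p)/2}\quad\text{for all }\cP,\label{eq:partition}\\
\norm T_\square&\leq\Lambda N^{1/16}\quad\text{in case }p=3.\label{eq:cubebound}
\end{align}
Let $\cC$ be the larger set in which \eqref{eq:partition} is required only for partitions with at most two blocks, while \eqref{eq:cubebound} is kept.

We record two consequences of regularity. The partition into singletons gives
\begin{equation}\label{eq:sup}
|\ip T{\bx^{\otimes p}}|\leq\Lambda N,\qquad\bx\in\bm B^N.
\end{equation}
If $\cP$ has $r\geq2$ blocks, each of size at least two, then $m(\cP)\leq p-2(r-1)$. Hence
\begin{equation}\label{eq:split}
|\ip T{u_1\otimes\cdots\otimes u_r}|\leq\Lambda C^rN^{(3-r)/2}\leq\Lambda C^r\sqrt N\qquad\text{whenever all }\norm{u_i}\leq C\sqrt N.
\end{equation}

\begin{proposition}\label{prop:regular}
Let $p\geq2$, let $J\in(\R^N)^{\otimes p}$ have independent centered entries satisfying (SG), and put $T=N^{-(p-1)/2}\Sym J$. There is $\Lambda=\Lambda(p,K)$ such that, for each fixed $L$, the following hold with probability tending to one.
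\begin{enumerate}
\item The tensor $T$ is $\Lambda$-regular.
\item For every subspace $F$ of dimension at most $L$ and every $\Theta\in F^{\otimes(p-2)}$,
\[
\norm{T(\Theta,\cdot,\cdot)}\leq\Lambda N^{(3-p)/2}\norm\Theta.
\]
\end{enumerate}
If the entries have variance $1$, then also $p!\norm T^2/N\to1$ in probability.
\end{proposition}

We first treat the cube norm.

\begin{lemma}\label{lem:cube}
The function $\norm\cdot_\square$ is a seminorm, is invariant under permutations of the legs, and is at most $\norm\cdot$. For $p=3$ and $J$ as above, $\E\norm J_\square^8\leq CN^8$.
\end{lemma}

\begin{proof}
Cutting the four edges in one direction writes $[T_\omega]$ as the inner product of two faces. The squared norm of a face is again a cube contraction, with that face repeated. Applying the Cauchy--Schwarz inequality in each of the three directions gives $|[T_\omega]|\leq\prod_\omega\norm{T_\omega}_\square$. The triangle inequality follows by expanding $\norm{T+T'}_\square^8$. Invariance comes from the symmetry of the cube. The bound by $\norm\cdot$ holds because a contraction of two tensors has norm at most the product of their norms.

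Expand $\E\norm J_\square^8$ as a sum over the indices on the twelve edges. Group the eight vertices into classes according to the entry of $J$ that they carry. A term vanishes unless each class has at least two elements, and otherwise it is bounded. Fix such a partition into $q\leq4$ classes, and let $s_d$ be the number of classes invariant under the flip in direction $d$. The $d$-th index is constant on each class and along each edge in direction $d$, so it has at most $s_d+(q-s_d)/2$ free values. A class invariant under $t$ flips has at least $2^t\geq2t$ elements, so $s_1+s_2+s_3\leq4$. The number of free indices is thus at most $(3q+4)/2\leq8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regular}}

For every fixed unit tensor $Z$, Condition~(SG) gives
\begin{equation}\label{eq:tail}
\mathbb P\big(|\ip TZ|\geq tN^{-(p-1)/2}\big)\leq2e^{-t^2/(2K)}.
\end{equation}
For a partition with $r$ blocks, take a $1/(2r)$-net of each of the $r$ unit spheres. The product of these nets has at most $\exp(CN^{m(\cP)})$ points, and $\norm T_\cP$ is at most twice the maximum over it. So \eqref{eq:partition} follows from \eqref{eq:tail} and a union bound. For $p=3$, Lemma~\ref{lem:cube} gives $\norm T_\square\leq\norm J_\square/N$, and \eqref{eq:cubebound} follows from Markov's inequality.

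A unit tensor $\Theta$ in the second statement is described by $L$ orthonormal vectors and $L^{p-2}$ coefficients. These tensors therefore have an $N^{-p}$-net of size $\exp(C_LN\log N)$. The unit sphere of $N\times N$ matrices has a $1/2$-net of size $5^{N^2}$. Apply \eqref{eq:tail} with $t=\Lambda N/4$ to the products of points from the two nets. The union bound succeeds for a constant $\Lambda$ that does not depend on $L$. Passing from the first net to all $\Theta$ costs at most $N^{-p}\norm T$, which is negligible.

Finally, $\norm{\Sym J}^2=\sum_O|O|^{-1}(\sum_{I\in O}J_I)^2$, where $O$ runs over the $\binom{N+p-1}p$ orbits of index tuples under permutation. With unit variances, the terms are independent with mean one and bounded variance. Chebyshev's inequality completes the proof.\qed

\section{Descent along trees}\label{sec:trees}

In Sections~\ref{sec:trees}--\ref{sec:pure} we fix $p\geq3$ and $\Lambda\geq1$. The goal of this section is the following statement.

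\begin{proposition}\label{prop:sampler}
For every $\theta>0$ there is $\kappa$ with $|\kappa-\sqrt{p!}E_\infty|\leq\theta$ such that the following holds for every $\eta\in(0,1)$. Given $S\in\cC$, one can in polynomial time compute a tensor $U(S)$ and sample a point $\bx\in\bm S^{N-1}$ such that
\begin{align}
&\norm{U(S)}\leq C\sqrt N,\qquad\ip S{U(S)}\geq\sqrt N\norm S-2\sqrt{p\eta}\,N,\label{eq:U}\\
&\Ea\ip T{\bx^{\otimes p}}=\kappa\ip T{U(S)}+o(N).\label{eq:moment}
\end{align}
Here $C=C(p,\Lambda,\eta)$, and the error is uniform over $S\in\cC$ and $\Lambda$-regular $T$.
\end{proposition}

\subsection{Preconditioning and proof of \eqref{eq:U}}\label{sec:precondition}

For a subspace $F\subseteq\R^N$ with orthogonal projection $\Pi$, let $S_F=\Pi^{\otimes p}S$. Let $G$ be the Gram matrix obtained by contracting two copies of $S_F$ along their last $p-1$ legs, regarded as an operator on $F$.

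Start with $F=\R^N$. As long as $G$ has a unit eigenvector $u\in F$ with eigenvalue below $\eta$, replace $F$ by $F\cap u^\perp$ and recompute $G$. Each replacement lowers $\norm{S_F}^2$ by at most $p\norm{S_F(u,\cdot,\ldots,\cdot)}^2\leq p\eta$, and there are at most $N$ replacements. At the end, $s=\norm{S_F}$ satisfies
\begin{equation}\label{eq:prune}
s^2=\Tr G\geq\norm S^2-p\eta N,\qquad\eta\Pi\preceq G\preceq\Lambda^2\Pi.
\end{equation}

If $s^2<\eta N$, we set $U(S)=0$ and take $\bx$ uniform on the sphere. Then \eqref{eq:U} holds because $\norm S^2\leq(p+1)\eta N$. The tensor $\Ea\bx^{\otimes p}$ vanishes for odd $p$. For even $p$ it is a bounded multiple of $\Sym(I_N^{\otimes p/2})$. Thus \eqref{eq:moment} follows from \eqref{eq:split}.

Assume from now on that $s^2\geq\eta N$, and define
\[
V=(G^{-1/2}\otimes\Pi^{\otimes(p-1)})S_F,\qquad b=\frac{\sqrt N}s\,G^{1/2},\qquad U(S)=b^{\otimes p}V.
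\]
Then $\Tr b^2=N$ and $\norm b_{op}\leq\Lambda\eta^{-1/2}$. The tensor $V\in F^{\otimes p}$ is symmetric in its last $p-1$ legs, and it has the following properties.
\begin{enumerate}
\item[(V1)] Contracting two copies of $V$ along their last $p-1$ legs gives $\Pi$. In particular, $\norm V\leq\sqrt N$.
\item[(V2)] Every flattening of $V$ has operator norm at most $C$. If both groups contain at least two legs, the norm is at most $CN^{-1/2}$.
\end{enumerate}
Property (V2) is inherited from $S\in\cC$, since $V$ is obtained from $S$ by applying a matrix of bounded operator norm to each leg. The first bound in \eqref{eq:U} follows from (V1).

For the second bound, use an orthonormal basis of $F$ that diagonalizes $G$. The numbers $(S_F)_{i_1,\ldots,i_p}^2/s^2$ form a probability distribution on index tuples, and each of its marginals is $q_i=G_{ii}/s^2$. In this basis, $b$ is diagonal with entries $\sqrt{Nq_i}$. Jensen's inequality gives
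\begin{align*}
\ip S{U(S)}&=\sqrt N\,s\sum_{i_1,\ldots,i_p}\frac{(S_F)_{i_1,\ldots,i_p}^2}{s^2}\prod_{l=2}^p\sqrt{Nq_{i_l}}\\
&\geq\sqrt N\,s\,\exp\Big(\frac{p-1}2\sum_iq_i\log(Nq_i)\Big)\geq\sqrt N\,s.
\end{align*}
The last step holds because a distribution on at most $N$ points has entropy at most $\log N$. Together with \eqref{eq:prune}, this proves \eqref{eq:U}.

\subsection{Construction of the random point}\label{sec:construction}

Fix integers $n$ and $L$. A \emph{tree} of height $0$ is a single leaf with a label in $\llbracket1,n\rrbracket$. A tree of height $h\geq1$ is a set $\tau=\{\tau_1,\ldots,\tau_{p-1}\}$ of trees with pairwise disjoint sets of labels and with maximal height $h-1$. We use all trees of height less than $L$. Their number does not depend on $N$.

Attach to each label $\alpha$ an independent standard Gaussian vector $\bz_\alpha$ of $F$, and define recursively
\[
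\bz_\tau=V(\cdot,\bz_{\tau_1},\ldots,\bz_{\tau_{p-1}}).
\]
Put $\Delta_h=(h/L)^{p-1}-((h-1)/L)^{p-1}$. Give each leaf the weight $c_\alpha=(nL)^{-1/2}$, and give a tree of height $h\geq1$ the weight
\begin{equation}\label{eq:weights}
c_\tau=\Big(\frac{(p-1)!}{L\Delta_h}\Big)^{1/2}c_{\tau_1}\cdots c_{\tau_{p-1}}.
\end{equation}
With $w=\sum_\tau c_\tau^2$, we set
\[
\by=w^{-1/2}\sum_\tau c_\tau\,b\bz_\tau,\qquad\bx=\frac{\sqrt N\,\by}{\norm\by},\qquad\kappa=p!\,w^{-p/2}\sum_{\tau\text{ not a leaf}}c_\tau c_{\tau_1}\cdots c_{\tau_{p-1}}.
\]
Almost surely $\by\neq0$, since its linear part in the Gaussian vectors is non-zero.

\begin{lemma}\label{lem:weights}
We have $\lim_{L\to\infty}\lim_{n\to\infty}\kappa=\sqrt{p!}E_\infty$.
\end{lemma}

\begin{proof}
Let $w_h$ be the sum of $c_\tau^2$ over trees of height $h$. We claim that $w_h\to1/L$ as $n\to\infty$. For $h=0$ there is equality. For $h\geq1$, the quantity $L\Delta_hw_h$ is the sum of $c_{\tau_1}^2\cdots c_{\tau_{p-1}}^2$ over ordered tuples with disjoint labels and maximal height $h-1$. A tree with $\ell$ leaves has $c_\tau^2=O(n^{-\ell})$, so dropping the disjointness changes this sum by $O(1/n)$. By induction, the sum tends to $\Delta_h$, which proves the claim.

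Hence $w\to1$, and \eqref{eq:weights} gives
\[
\lim_{n\to\infty}\kappa=\frac{p!}{\sqrt{(p-1)!}}\sum_{h=1}^{L-1}\sqrt{\Delta_h/L}.
\]
As $L\to\infty$, the right-hand side tends to $\sqrt{p!}\int_0^1\sqrt{p(p-1)t^{p-2}}\,dt=\sqrt{p!}E_\infty$.
\end{proof}

We fix $n$ and $L$ so that $|\kappa-\sqrt{p!}E_\infty|\leq\theta$. Until the end of Section~\ref{sec:diagrams}, constants may depend on them.

\subsection{Proof of \eqref{eq:moment}}

A \emph{diagram} consists of trees $\tau^1,\ldots,\tau^m$ and a perfect matching of their leaves in which matched leaves have the same label. Matched leaves necessarily belong to different trees. A diagram defines a tensor network as follows. Place a copy of $V$ at each internal vertex, with its first leg pointing towards the root. Contract along tree edges and matched leaves, and leave one open leg above each root. Call the resulting tensor $M\in F^{\otimes m}$. Wick's formula reads
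\begin{equation}\label{eq:wick}
\Ea[\bz_{\tau^1}\otimes\cdots\otimes\bz_{\tau^m}]=\sum_{\text{matchings}}M.
\end{equation}
The matching groups the trees into connected components. Each component contains at least two trees, and $M$ is the tensor product of the tensors of the components.

\begin{lemma}\label{lem:diagram}
Consider a connected diagram with $m\leq\max\{p,4\}$ trees.
\begin{enumerate}
\item We always have $\norm M\leq C\sqrt N$.
\item If $m=2$ and $\tau^1=\tau^2$, then $M=\Pi$. If $m=p$ and one of the trees is the set of the other $p-1$, then $M=V$ up to a permutation of the legs. In both cases the matching is unique.
\item In every other case with $m\leq p$, we have $\norm M\leq CN^{3/8}$.
\end{enumerate}
\end{lemma}

The proof is given in Section~\ref{sec:diagrams}. We now deduce \eqref{eq:moment}.

Expand $\Ea\ip T{\by^{\otimes p}}$ by \eqref{eq:wick}. Each non-leaf tree, together with its $p-1$ children, can be ordered in $p!$ ways. Since $T$ is symmetric, each ordering yields $\ip T{b^{\otimes p}V}$ times the product of the weights. Every other connected diagram contributes at most $C\norm TN^{3/8}\leq CN^{7/8}$. Every disconnected diagram contributes at most $C\sqrt N$, by \eqref{eq:split} and the first part of the lemma. Therefore
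\begin{equation}\label{eq:ymoment}
\Ea\ip T{\by^{\otimes p}}=\kappa\ip T{U(S)}+O(N^{7/8}).
\end{equation}

It remains to control the normalization. The lemma with $m=2$ gives $\Ea\norm\by^2=\Tr b^2+O(N^{7/8})=N+O(N^{7/8})$. Next, $\Ea\norm\by^4$ is a weighted sum of terms $\ip{b^2\otimes b^2}M$ with $m=4$. The diagrams with components $\{1,2\},\{3,4\}$ add up to $(\Ea\norm\by^2)^2$. Each other disconnected diagram contributes at most $C\norm{M'}\norm{M''}\leq CN$, where $M'$ and $M''$ are the tensors of its components. Each connected diagram contributes at most $C\norm{b^2}^2\sqrt N\leq CN^{3/2}$.

Thus $\norm\by^2/N-1$ tends to zero in $L^2$, uniformly in $S$. It is a polynomial of bounded degree in Gaussian variables, so by hypercontractivity \cite[Theorem~5.10]{Jan97} it tends to zero in every $L^q$ with $q<\infty$. By homogeneity and \eqref{eq:sup},
\[
\Ea\big|\ip T{\bx^{\otimes p}}-\ip T{\by^{\otimes p}}\big|\leq\Lambda N\,\Ea\big|1-(\norm\by^2/N)^{p/2}\big|=o(N).
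\]
With \eqref{eq:ymoment}, this proves Proposition~\ref{prop:sampler}.\qed

\section{Proof of Lemma~\ref{lem:diagram}}\label{sec:diagrams}

All networks in this section have boundedly many vertices, and each vertex carries $V$. An orientation of the edges and open legs is \emph{admissible} if it has no directed cycle and every vertex has both an incoming and an outgoing leg. We allow one exception, called the \emph{source}, all of whose legs are outgoing.

List the vertices in a topological order. Each vertex other than the source acts as a flattening of $V$, from its incoming to its outgoing legs, tensored with an identity. Properties (V1) and (V2) therefore give two bounds.
\begin{enumerate}
\item[(F1)] If there is no source, the network has operator norm at most $C$, as a map from its incoming to its outgoing open legs.
\item[(F2)] If there is a source and all open legs are outgoing, the network has Euclidean norm at most $\sqrt N$ times the product of the operator norms of the other vertices. This is at most $C\sqrt N$.
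\end{enumerate}

\begin{lemma}\label{lem:orient}
\begin{enumerate}
\item Suppose that the graph of a network is a tree, and that its open legs are split into non-empty sets of incoming and outgoing legs. Then this extends to an admissible orientation without a source.
\item A connected diagram with at least one internal vertex has an admissible orientation with a source and with all open legs outgoing.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, root the tree at an outgoing leg. Orient an edge towards the root exactly when there is an incoming open leg below it. A vertex with an incoming open leg below it has an incoming leg on the side of its children, and its parent leg is outgoing. Any other vertex has an incoming parent leg, and all its other legs are outgoing.

For the second claim, note that a tree of height $0$ merely turns the leaf matched with it into an open leg. Removing such trees keeps the others connected. Order the others so that each, after the first, has a leaf matched with an earlier one. Orient the first tree away from its root vertex, which becomes the source. In each later tree, declare incoming the leaves that are matched with earlier trees, declare its other legs outgoing, and apply the first claim. Edges between trees point forward, so no directed cycle appears.
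\end{proof}

The next lemma is where the improved flattening bound and the cube norm enter.

\begin{lemma}\label{lem:cycle}
Let a network have an admissible orientation with a source and with all open legs outgoing. Suppose that its graph contains a cycle, possibly of length two, and that no two vertices are joined by $p-1$ edges. Then its Euclidean norm is at most $CN^{3/8}$.
\end{lemma}

\begin{proof}
The graph is connected and is not a tree, so some vert has two or more incoming legs. Let $v$ be the first such vertex in a topological order. If $v$ also has at least two outgoing legs, then (V2) and (F2) bound the norm by $C$. We may therefore assume that $v$ has $p-1$ incoming legs.

Let $u$ be the last vertex with an edge into $v$, and let $j$ be the number of edges between them. By assumption $1\leq j\leq p-2$, so $v$ also receives an edge from a vertex earlier than $u$. In particular, $u$ is not the source, and it has exactly one incoming leg. Moving $v$ to the position just after $u$ keeps the order topological.

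The vertices before $u$ form a tree, because each of them except the source has exactly one incoming leg. At least $p$ legs leave this tree, and exactly $p-j$ of them enter $\{u,v\}$. Regard the tensor of the tree as a matrix $B$ whose rows are indexed by these $p-j$ legs. There is at least one other leg. So Lemma~\ref{lem:orient}, (F1) and (F2) give
\[
\norm B_{op}\leq C,\qquad\norm B\leq C\sqrt N,\qquad\norm B_4\leq(\norm B_{op}\norm B)^{1/2}\leq CN^{1/4}.
\]
Let $\Xi$ be the contraction of $u$ and $v$ along their $j$ common edges, viewed as a map from incoming to outgoing legs. The remaining vertices act as bounded operators, so it suffices to bound $\norm{\Xi B}$. There are three cases.

\paragraph{Case 1: $j\leq p-3$.} Evaluate $\Xi$ with the common edges reversed, so that $v$ acts before $u$. Then $v$ maps $p-1-j\geq2$ legs to $j+1\geq2$ legs, and $u$ maps $j+1$ legs to $p-1-j$ legs. By (V2), $\norm\Xi_{op}\leq CN^{-1/2}$. Hence $\norm{\Xi B}\leq\norm\Xi_{op}\norm B\leq C$.

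\paragraph{Case 2: $j=p-2\geq2$.} Up to a rearrangement of its entries, $\Xi$ is the product of two flattenings of $V$ with groups of sizes $2$ and $p-2$. By (V1) and (V2), $\norm\Xi\leq CN^{-1/2}\norm V\leq C$. Hence $\norm{\Xi B}\leq\norm\Xi\norm B_{op}\leq C$.

\paragraph{Case 3: $p=3$ and $j=1$.} Apart from the common edge, each of $u$ and $v$ has one incoming and one outgoing leg. Let $A_i$ be the slices of $S$, which are symmetric matrices. By the definition of $V$,
\[
\Xi=(D_1\otimes D_2)\,\Xi_0\,(D_3\otimes D_4),\qquad\Xi_0=\sum_{i,k}D_{ik}\,A_i\otimes A_k,
\]
for matrices $D,D_1,\ldots,D_4$ of bounded operator norm. Let $W$ be as in \eqref{eq:cube} for the tensor $S$. Since $\Xi_0$ is symmetric,
\[
\norm{\Xi_0}_4^4=\Tr\Xi_0^4=\ip W{D^{\otimes4}W}\leq C\norm S_\square^8\leq C\sqrt N.
\]
H\"older's inequality gives $\norm{\Xi B}\leq\norm\Xi_4\norm B_4\leq CN^{1/8}N^{1/4}$.
\end{proof}

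\begin{proof}[Proof of Lemma~\ref{lem:diagram}]
A connected diagram without internal vertices consists of two matched leaves, and then $M=\Pi$. For all other connected diagrams, the first claim follows from Lemma~\ref{lem:orient} and (F2).

Suppose that two vertices are joined by $p-1\geq2$ edges. No two leaves of one tree are matched, so these vertices lie in different trees. All their children are leaves, and these leaves are matched with one another. By (V1), we may replace the two vertices by two matched leaves without changing $M$. The result is a smaller connected diagram, if we give the new leaves a fresh label. Repeat this reduction as long as possible. The diagrams in the second claim reduce to $\Pi$ and to $V$. Their matchings are unique because each of their labels occurs exactly twice.

Now let $m\leq p$. If the reduced network contains a cycle, Lemma~\ref{lem:cycle} gives $\norm M\leq CN^{3/8}$. Otherwise, with $k$ vertices it has $m=k(p-2)+2$ open legs. This forces $(k,m)=(0,2)$ or $(k,m)=(1,p)$. Undoing a reduction replaces two matched leaves by two copies of the same subtree, matched leaf by leaf. Since matched leaves of the original diagram have equal labels, that diagram was one of those in the second claim.
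\end{proof}

\section{Proof of Theorem~\ref{thm:pure}}\label{sec:pure}

We prove a statement in which the tensor is deterministic.

\begin{theorem}\label{thm:det}
Fix $p\geq3$, $\Lambda\geq1$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm $Y\mapsto\bx(Y)\in\bm S^{N-1}$ such that, for all $N\geq N_0(p,\Lambda,\varepsilon)$, all non-zero $Y\in\cS_p$ and all $\Lambda$-regular $T$,
\[
\Big|\frac1N\,\Ea\ip T{\bx(Y)^{\otimes p}}+E_\infty\sqrt{\frac{p!}N}\,\frac{\ip TY}{\norm Y}\Big|\leq\varepsilon.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cube}, the set $\cC$ is convex, and $\cC=-\cC$. It lies between the Euclidean balls of $\cS_p$ of radii $N^{-p}$ and $\Lambda\sqrt N$. Its defining norms and their subgradients can be computed in polynomial time. The ellipsoid method \cite{GLS88} therefore finds, in polynomial time, a point of $\cC$ within distance $1$ of the projection onto $\cC$ of any given tensor of norm $O(\sqrt N)$.

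Fix $\theta,\eta\in(0,1)$ and an integer $R$, and use Proposition~\ref{prop:sampler} with $\theta$ and $\eta$. Put $Z=-\sqrt NY/\norm Y$ and $S_1=0$. For $k=1,\ldots,R$, set
\[
D_k=\Sym U(S_k)-Z,
\]
and let $S_{k+1}\in\cC$ be within distance $1$ of the projection of $S_k-R^{-1/2}D_k$ onto $\cC$. The algorithm picks $k\in\llbracket1,R\rrbracket$ uniformly and returns the random point associated with $S_k$.

By \eqref{eq:U} and $\norm Z=\sqrt N$, we have $\norm{D_k}\leq C\sqrt N$ and
\begin{equation}\label{eq:win}
\ip{D_k}{S_k}\geq-2\sqrt{p\eta}\,N.
\end{equation}
Here and below, $C$ does not depend on $R$. Projection onto $\cC$ does not increase the distance to a point $T\in\cC$, so
\[
\norm{S_{k+1}-T}^2\leq\norm{S_k-T}^2-\frac2{\sqrt R}\ip{D_k}{S_k-T}+\frac{CN}R+C\sqrt N.
\]
Summing over $k$ and using \eqref{eq:win}, we obtain
\[
\frac1R\sum_{k=1}^R\ip{D_k}T\geq-\Big(2\sqrt{p\eta}+\frac C{\sqrt R}\Big)N-C\sqrt{RN}.
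\]
The same inequality holds for $-T$. Hence, for every $T\in\cC$,
\begin{equation}\label{eq:model}
\Big|\frac1R\sum_{k=1}^R\ip T{U(S_k)}-\ip TZ\Big|\leq\Big(2\sqrt{p\eta}+\frac C{\sqrt R}\Big)N+C\sqrt{RN}.
\end{equation}

Every $\Lambda$-regular $T$ belongs to $\cC$ and satisfies $|\ip TZ|\leq\Lambda N$. Combining \eqref{eq:moment} and \eqref{eq:model} gives
\[
\frac1N\Big|\Ea\ip T{\bx(Y)^{\otimes p}}-\sqrt{p!}E_\infty\ip TZ\Big|\leq\theta\Lambda+\kappa\Big(2\sqrt{p\eta}+\frac C{\sqrt R}\Big)+o(1),
\]
uniformly in $T$ and $Y$. Choose $\theta$ small, then $\eta$ small, and then $R$ large.
\end{proof}

By Proposition~\ref{prop:regular}, $T^{(p)}$ is $\Lambda(p,K)$-regular with probability tending to one, and $\sqrt{p!/N}\norm{T^{(p)}}\to1$ in probability. Theorem~\ref{thm:pure} now follows from Theorem~\ref{thm:det} with accuracy $\varepsilon/2$.\qed

\section{Proof of Theorem~\ref{thm:mixed}}\label{sec:mixed}

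We may assume that $\varepsilon<1$. We use the following result \cite[Theorem~1.1]{Ho25}, whose Gaussian case is due to Subag \cite{Sub21}. Under (LS), there is $\delta\in(0,1)$ such that, with probability tending to one, for every non-zero $\bx\in\bm B^N$ the matrix $P_{\bx}\nabla^2H_N(\bx)P_{\bx}$ has at least $\delta N$ eigenvalues that are at most
\[
-2\xi''(\norm\bx^2/N)^{1/2}+\varepsilon.
\]
Here $\nabla^2$ is the Euclidean Hessian and $P_{\bx}$ is the orthogonal projection onto $\bx^\perp$.

Fix an integer $L$. We work on this event, intersected with those of Proposition~\ref{prop:regular} for all $p\leq P$. The disorder and the input $Y$ are then fixed. In this section, $C$ depends only on $\xi$ and $K$.

\paragraph{The algorithm.} Put $m=\lfloor\delta N/2\rfloor$. Suppose that the steps $\bv_1,\ldots,\bv_k$ have been chosen, where $0\leq k<L$, and let $\bx_k$ be their sum. Define
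\[
A_k(Y)=\sum_{p=2}^P\gamma_p\,p(p-1)\sum_{\substack{k_1,\ldots,k_{p-2}\leq k\\\text{distinct}}}Y^{(p)}(\bv_{k_1},\ldots,\bv_{k_{p-2}},\cdot,\cdot).
\]
Among the orthogonal projections of rank $m$ that annihilate $\bv_1,\ldots,\bv_k$, let $\Pi_k$ minimize $\Tr(\Pi_kA_k(Y))$. It is found by diagonalization. Choose $\bv_{k+1}$ uniformly among the vectors of norm $\sqrt{N/L}$ in the range of $\Pi_k$. The steps are orthogonal, so $\norm{\bx_k}^2=kN/L$. The output is $\bx_L\in\bm S^{N-1}$.

Given the past, $\bv_{k+1}$ is centered. For large $N$, its covariance satisfies
\begin{equation}\label{eq:cov}
\frac N{Lm}\Pi_k\preceq\frac3{\delta L}I_N.
\end{equation}

\begin{lemma}\label{lem:ito}
Let $B_k=\nabla^2H_N(\bx_k)$. Then, for all $k<L$,
\[
\Ea\norm{A_k(Y)-B_k}\leq C\big(\delta^{-P/2}\eta+L^{-1/2}\big)\sqrt N.
\]
\end{lemma}

\begin{proof}
Fix $p$, and put $D=Y^{(p)}-T^{(p)}$. Let $I_j(k)$ be the sum, over $k_1<\cdots<k_j\leq k$, of $D$ contracted with $\bv_{k_1},\ldots,\bv_{k_j}$, and set $I_0(k)=D$. The increment $I_j(l)-I_j(l-1)$ is the contraction of $I_{j-1}(l-1)$ with $\bv_l$. These increments are martingale differences, so \eqref{eq:cov} gives
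\[
\Ea\norm{I_j(k)}^2\leq\frac3{\delta L}\sum_{l=1}^k\Ea\norm{I_{j-1}(l-1)}^2.
\]
By induction, $\Ea\norm{I_j(k)}^2\leq(3/\delta)^j\eta^2N$. Let $A_k(T)$ be formed from the true tensors and the same steps. Taking $j=p-2$ and summing over $p$, we get
\[
\Ea\norm{A_k(Y)-A_k(T)}\leq C\delta^{-P/2}\eta\sqrt N.
\]

Next, $B_k-A_k(T)=\sum_p\gamma_p\,p(p-1)T^{(p)}(\Theta_p,\cdot,\cdot)$, where $\Theta_p$ is the sum of $\bv_{k_1}\otimes\cdots\otimes\bv_{k_{p-2}}$ over tuples with a repeated index. These summands are orthogonal, and there are at most $p^2L^{p-3}$ of them. Hence $\norm{\Theta_p}^2\leq p^2N^{p-2}/L$. The second part of Proposition~\ref{prop:regular}, applied to the span of the steps, gives $\norm{B_k-A_k(T)}\leq C\sqrt{N/L}$.
\end{proof}

\paragraph{The energy of the output.} Let $1\leq k<L$ and $t_k=-2\xi''(k/L)^{1/2}+\varepsilon$. By the result quoted above, the Rayleigh quotient of $B_k$ is at most $t_k$ on a subspace of dimension at least $\delta N-1$. For large $N$, this subspace contains an $m$-dimensional subspace orthogonal to $\bv_1,\ldots,\bv_k$. Let $\Pi_k^*$ be the projection onto it. Since $\Tr(\Pi_kA_k(Y))\leq\Tr(\Pi_k^*A_k(Y))$, we have
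\[
\Tr(\Pi_kB_k)\leq\Tr(\Pi_k^*B_k)+2\sqrt m\,\norm{A_k(Y)-B_k}\leq mt_k+2\sqrt m\,\norm{A_k(Y)-B_k}.
\]

By \eqref{eq:partition} for the partition into singletons, the second and third derivatives of $H_N$ in unit directions are bounded on $\bm B^N$ by $C$ and $CN^{-1/2}$. Expand $H_N(\bx_k+\bv_{k+1})$ to second order. The linear term has mean zero, so
\[
\Ea[H_N(\bx_{k+1})-H_N(\bx_k)]\leq\frac N{2L}\Big(t_k+\frac2{\sqrt m}\,\Ea\norm{A_k(Y)-B_k}\Big)+CNL^{-3/2}.
\]
The step from $\bx_0=0$ to $\bx_1$ contributes at most $CN/L$. Summing over $k$, and using Lemma~\ref{lem:ito} and the monotonicity of $\xi''$, we obtain
\[
\frac1N\,\Ea H_N(\bx_L)\leq-E_{\nabla^2}(\xi)+\frac\varepsilon2+C(\delta L)^{-1/2}+C\delta^{-(P+1)/2}\eta.
\]
Taking $L$ large and $\eta$ small completes the proof.\qed

\section{Proofs of Corollary~\ref{cor:entries} and Proposition~\ref{prop:optimal}}\label{sec:consequences}

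\begin{proof}[Proof of Corollary~\ref{cor:entries}]
For the first statement, let $J$ equal $\sqrt{p!}\,s_{i_1,\ldots,i_p}$ on increasing tuples and zero elsewhere. Its entries are independent, centered and satisfy (SG) with $K=p!$. So $T=N^{-(p-1)/2}\Sym J$ is $\Lambda$-regular with probability tending to one. Also $\norm T^2=N^{1-p}\binom Np=(1+o(1))N/p!$. The tensor $Y$ built in the same way from the corrupted signs has $\corr(T,Y)\geq1-2\alpha$. Now apply Theorem~\ref{thm:det}.

For the second statement, let $\tilde J$ be the corrupted version of $J=J^{(p)}$, and let $\phi$ clip each entry to $[-M,M]$. Then
\[
\norm{\phi(\tilde J)-J}^2\leq8M^2\alpha N^p+2\sum_IJ_I^2\,\mathbf 1_{|J_I|>M}.
\]
By (SG) and Chebyshev's inequality, for large $M$ the last term is at most $\eta^2N^p/2$ with probability tending to one. Take $\alpha=\eta^2/(16M^2)$, and apply Theorem~\ref{thm:mixed} to $Y^{(p)}=N^{-(p-1)/2}\Sym\phi(\tilde J)$.
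\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Choose $r\in(\rho,1)$ with $rE_\infty<\rho E_\infty+\varepsilon$. Let $Y$ and $Y'$ be independent copies of the Gaussian coefficient tensor, and realize the true tensor as $T=rY+\sqrt{1-r^2}\,Y'$. Then $\corr(T,Y)\to r$ in probability. By \eqref{eq:tail} and the net argument following it, $\sup_{\bm S^{N-1}}|H_N|/N$ is bounded in $L^2$. Events of vanishing probability therefore contribute $o(N)$ to the expected energy. Since $\bx(Y)$ is independent of $Y'$,
\[
r\,\E\ip Y{\bx(Y)^{\otimes p}}=\E\ip T{\bx(Y)^{\otimes p}}\leq-(\rho E_\infty+\varepsilon)N+o(N).
\]
The tensor $Y$ has the law of a clean instance, so dividing by $rN$ gives the claim.
\end{proof}

\end{document}
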